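\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[a4paper,left=30mm,right=30mm,top=25mm,bottom=25mm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb R}
\renewcommand{\b}{\boldsymbol}
\newcommand{\map}{\mathcal M}
\newcommand{\shift}{\mathcal H}
\newcommand{\good}{\mathcal P}
\newcommand{\bone}{{\b 1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{A Perron--Frobenius theory for second order eigenvector centralities with arbitrary exponent and connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
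Arrigo, Higham and Tudisco defined second order centralities as nonnegative eigenvectors of a map built from a nonnegative matrix, a nonnegative cubic tensor and the power mean of exponent $p$. They stated a Perron--Frobenius theorem for the case where the graph of this map is strongly connected. We describe all nonnegative eigenvectors, for every real $p$ and with no connectivity assumption. For each eigenvalue, the normalized eigenvectors form a finite cell complex whose closed cells are simplices. For $p>0$ this complex is a single simplex, whereas for each $p\le 0$ every compact polyhedron occurs, up to homeomorphism, at the largest eigenvalue. In all cases the output of a damped power method converges, as the damping vanishes, to a maximal eigenvector that does not depend on the positive starting vector. We also show that the original theorem can fail for $p<0$. For a strongly connected graph, the exponents for which it holds form a finite union of open intervals containing $[0,\infty)$, and every such set occurs. We give sharp explicit thresholds. For example, with the binary triangle tensor alone, the theorem holds for all networks on $n\ge6$ nodes that are connected through triangles if and only if $p>-1/\log_2\binom{n-3}{2}$.
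\\[.5em]
\textbf{\sffamily AMS subject classifications.} 15A69, 15B48, 47H07, 05C82, 37C25
\\[.5em]
\textbf{\sffamily Keywords.} Eigenvector centrality, Clustering coefficient, Power mean, Nonnegative tensor, Perron--Frobenius theory, Power method.
\end{abstract}

\section{Introduction and motivation}

Spectral network measures score a node according to the scores of the nodes with which it interacts. Arrigo, Higham and Tudisco \cite{AHT} extended this principle from edges to triples. In their model a node receives, from each triangle that contains it, the power mean of exponent $p\in\R$ of the other two scores. A large $p$ rewards having one important partner, while a negative $p$ requires both partners to be important. The scores form a nonnegative eigenvector of a nonlinear map $\map$.

The main theorem of that work, \cite[Theorem 4.1]{AHT}, assumes that a graph $G_\map$ attached to $\map$ is strongly connected. It asserts that $\map$ has a unique positive eigenvector, that its eigenvalue is maximal, and that eigenvectors with a zero entry have smaller eigenvalues. If $G_\map$ is also aperiodic, it asserts that the power method converges to this vector, with monotone upper and lower bounds converging to the eigenvalue.

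There are two reasons to go further. First, the hypothesis is restrictive: for a purely second order measure, one node that lies in no triangle is enough to violate it. Second, for $p<0$ the hypothesis is not sufficient. We give a counterexample with six nodes and the harmonic mean.

Our aim is a theory that covers all nonnegative data and all real exponents. Theorem~\ref{thm:main} describes every nonnegative eigenvector and shows how eigenvectors with different supports fit together into a complex of simplices. Theorem~\ref{thm:alg} gives a damped power method which selects one maximal eigenvector, with explicit bounds on the residual and on the eigenvalue error. Neither result assumes connectivity, aperiodicity or the existence of a positive eigenvector. For strongly connected graphs, Theorem~\ref{thm:range} identifies the exponents for which the conclusions of \cite{AHT} hold. We then show by construction that the descriptions of the eigenvectors and of the exponents cannot be improved in general.

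The remaining sections are arranged as follows. Section~\ref{sec:bgr} fixes notation and reviews earlier results. Section~\ref{sec:model} studies the model on a subset of the nodes, and section~\ref{sec:theory} contains the main theorems. Section~\ref{sec:ex} constructs the examples that show their sharpness. In section~\ref{sec:app} we specialize to the spectral clustering coefficient, and section~\ref{sec:conc} concludes.

\section{Background and related work}\label{sec:bgr}

\subsection{Notation}

Let $V=\{1,\dots,n\}$ and let $\bone$ be the vector of ones. Inequalities and powers of vectors are entrywise. The support of $\b x$ is $\supp\b x=\{i:x_i>0\}$, and $\b x|_S$ is obtained from $\b x$ by setting the entries outside $S$ to zero. \emph{Eigenvectors are always nonnegative and nonzero.} A \emph{final class} of a directed graph is a strongly connected component that no arc leaves. Any nonempty set of nodes that no arc leaves contains a final class.

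For $a,b\geq0$ the power mean is $\mu_p(a,b)=((a^p+b^p)/2)^{1/p}$, where $\mu_0(a,b)=\sqrt{ab}$, and $\mu_p(a,b)=0$ if $p\le0$ and $ab=0$. In $(a,b)$ it is continuous, order preserving and homogeneous, and it is concave if $p\le1$. In $p$ it is continuous and nondecreasing. For $q,a,b>0$,
\begin{equation}\label{eq:sat}
\mu_{-q}(a,b)<2^{1/q}\,b\qquad\text{and}\qquad \lim_{b\to0}\mu_{-q}(a,b)/b=2^{1/q}.
\end{equation}

\subsection{Nonlinear Perron--Frobenius theory}

Maps built from power means were studied by Nussbaum \cite{Nus}, who found existence of a positive eigenvector to be much more delicate for negative exponents. Gaubert and Gunawardena \cite{GG} gave a sufficient condition in terms of a graph that records behaviour at infinity. Akian, Gaubert and Hochart \cite{AGH} characterized the maps that have a positive eigenvector after every positive diagonal rescaling. Lins \cite{Lins1} characterized, by one spectral inequality for each proper subset of $V$, the maps whose positive eigenvectors form a nonempty projectively bounded set. For a class that includes our case $p\ge0$, he also settled existence and uniqueness of positive eigenvectors in terms of final classes, extending work of Hu and Qi \cite{HQ} on tensors. The idea that positive eigenvectors are determined by their values on certain classes appears, for maps that are convex in logarithmic coordinates, in \cite{AG}. Convergence of a shifted power method, given a positive eigenvector, is proved in \cite{Lins1,Lins2}.

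These results concern the interior of the cone. Our main concern is the whole solution set, including its boundary, and the dependence on $p$. For matrices the whole solution set is described by the Frobenius--Victory theorem; see \cite{Sch}. For tensors, the dimension of the complex eigenvariety is studied in \cite{FHB}. Algorithms for nonnegative tensors based on convex programming are given in \cite{FG}; we do not compete with their dependence on the accuracy.

\subsection{Definability}

We use Wilkie's theorem \cite{Wil} that the real field with the exponential function is o-minimal. That is, a subset of $\R$ defined by a first order formula in $+,\cdot,<,\exp$ and real constants is a finite union of points and intervals. Consequently, a bounded function of $\eps>0$ whose graph is so defined has a limit as $\eps\to0$ \cite[Chapter 3]{vdD}. The use of this principle for vanishing discount limits comes from stochastic games \cite{BK,BGV}.

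\section{The eigenvector model on a subset of nodes}\label{sec:model}

Let $M\in\R^{n\times n}$ and $\b T\in\R^{n\times n\times n}$ be nonnegative, let $\alpha\in[0,1]$ and let $p\in\R$. The map of \cite{AHT} is
\begin{equation}\label{eq:map}
\map(\b x)_i=\alpha\sum_jM_{ij}x_j+(1-\alpha)\sum_{j,k}\b T_{ijk}\,\mu_p(x_j,x_k)=\sum_\sigma w_{i\sigma}\,\mu_p(\b x_\sigma).
\end{equation}
Here $\sigma=\{j,k\}$ runs over unordered pairs, with $j=k$ allowed, and $\mu_p(\b x_\sigma)=\mu_p(x_j,x_k)$. The weights are $w_{i\{j\}}=\alpha M_{ij}+(1-\alpha)\b T_{ijj}$ and $w_{i\{j,k\}}=(1-\alpha)(\b T_{ijk}+\b T_{ikj})$ for $j\neq k$. Every nonnegative family of weights arises in this way, already with $\alpha=0$.

We call $\sigma$ a \emph{term of $i$} if $w_{i\sigma}>0$. Throughout we exclude the zero map, and we put
\[
\tau=\min\{w_{i\sigma}:w_{i\sigma}>0\},\qquad R=\max_i\sum_\sigma w_{i\sigma}.
\]
We write $E_\lambda$ for the set of eigenvectors with eigenvalue $\lambda$ whose entries sum to one.

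For nonempty $S\subseteq V$, the Collatz--Wielandt theorem \cite[Corollary 5.4.2 and Theorem 5.6.1]{LN}, applied to $\b x\mapsto\map(\b x)|_S$ on the vectors supported in $S$, gives
\begin{equation}\label{eq:CW}
r(S):=\max\{\lambda:\map(\b x)\ge\lambda\b x,\ \b x\geq 0,\ \emptyset\ne\supp\b x\subseteq S\}
=\inf_{\b y\geq0,\ \supp\b y=S}\ \max_{i\in S}\frac{\map(\b y)_i}{y_i}.
\end{equation}
It also shows that $\rho=r(V)$ is an eigenvalue, and hence the largest one. Its eigenvectors are called \emph{maximal}. By \eqref{eq:CW}, an eigenvector with support $S$ has eigenvalue $r(S)$. We set $r(\emptyset)=0$.

\subsection{The graph of a support}

\begin{definition}
A pair $\sigma$ is \emph{active on $S$} if $\mu_p((\bone|_S)_\sigma)>0$. This means $\sigma\cap S\ne\emptyset$ when $p>0$, and $\sigma\subseteq S$ when $p\le0$. The graph $G_S$ has node set $S$, with an arc $i\to j$ if $j$ belongs to a term of $i$ that is active on $S$. The set $S$ is \emph{closed} if no node outside $S$ has a term active on $S$. We write $S^\circ$ for the set of nodes of $S$ that lie in no final class of $G_S$.
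\end{definition}

The graph $G_V$ is the graph $G_\map$ of \cite{AHT}. If $S'\subseteq S$, then $G_{S'}$ is a subgraph of $G_S$. The support of an eigenvector is closed.

Let $C$ be a final class of $G_S$. If a term $\sigma$ of a node in $C$ is active on $S$, then $\sigma\cap S\subseteq C$. Hence $G_C$ is the subgraph of $G_S$ induced on $C$, so it is strongly connected, and
\begin{equation}\label{eq:local}
\map(\b x)_i=\map(\b x|_C)_i\qquad\text{whenever } i\in C\text{ and }\supp\b x\subseteq S.
\end{equation}
Also, a positive mean decreases strictly when one of its positive arguments is lowered. Therefore, if $0\le\b x\le\b y$ and $\supp\b y=S$, then
\begin{equation}\label{eq:strict}
i\to j\text{ in }G_S\ \text{ and }\ x_j<y_j\quad\Longrightarrow\quad\map(\b x)_i<\map(\b y)_i.
\end{equation}
The next two lemmas are forms of the classical maximum principle.

\begin{lemma}\label{lem:touch}
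Let $\b x,\b y\geq0$ with $\emptyset\ne\supp\b x\subseteq\supp\b y=S$. Suppose that $\map(\b x)\ge\lambda\b x$, and that $\map(\b y)\le\lambda\b y$ on $S$. Then the set of nodes where $x_i/y_i$ attains its maximum over $S$ contains a final class of $G_S$.
\end{lemma}
\begin{proof}
Let $t>0$ be the maximum. At a node $i$ where it is attained,
$\lambda x_i\le\map(\b x)_i\le\map(t\b y)_i\le\lambda ty_i=\lambda x_i$.
By \eqref{eq:strict}, $x_j=ty_j$ for every arc $i\to j$. So no arc leaves the set in question.
\end{proof}

\begin{lemma}\label{lem:equal}
Let $\b x\geq 0$ have support $S$ and satisfy $\map(\b x)\ge\lambda\b x$, where $\lambda\ge r(S)$. Then $\map(\b x)=\lambda\b x$ on every final class of $G_S$.
\end{lemma}
\begin{proof}
By \eqref{eq:local} we may replace $S$ by a final class, so that $G_S$ is strongly connected. Suppose that the set $J$ of nodes in $S$ with strict inequality is nonempty, and increase the entries in $J$ slightly. The inequalities in $J$ remain strict and the others remain valid. By \eqref{eq:strict}, they become strict at every node with an arc into $J$. Repeating this step makes them strict on all of $S$, which gives $r(S)>\lambda$, a contradiction.
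\end{proof}

We can now say which supports occur. For $S=V$ and $p\geq0$, compare \cite{HQ,Lins1}.

\begin{proposition}\label{prop:supp}
Let $\lambda>0$. A nonempty set $S$ is the support of an eigenvector with eigenvalue $\lambda$ if and only if $S$ is closed, $r(S^\circ)<r(S)=\lambda$, and $\map(\b v)\ge\lambda\b v$ for some $\b v\geq0$ with support $S$.
\end{proposition}
\begin{proof}
For necessity, only $r(S^\circ)<\lambda$ needs proof. It follows from Lemma~\ref{lem:touch}, with $\b y$ the eigenvector, because $S^\circ$ contains no final class.

Conversely, let $\b v_0=\b v$ and $\b v_{k+1}=\map(\b v_k)/\lambda$. These vectors are nondecreasing and have support $S$. By Lemma~\ref{lem:equal} and \eqref{eq:local}, they all agree with $\b v$ on the final classes. If they were unbounded, a limit point $\b x$ of $\b v_k/\|\b v_k\|$ would be supported in $S^\circ$ and satisfy $\map(\b x)\ge\lambda\b x$, which is excluded. So they converge, and the limit is the required eigenvector.
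\end{proof}

\subsection{Undirected networks and negative exponents}\label{ssec:counter}

We call the data \emph{undirected} if the zero patterns of $M$ and $\b T$ are invariant under permutations of the indices; the entries themselves need not be symmetric. This covers the adjacency and random walk matrices of an undirected graph, and all four triangle tensors of \cite{AHT}. The simplest of these is the binary tensor $\b T_B$, whose entry $(i,j,k)$ is one if $i,j,k$ form a triangle and zero otherwise.

For undirected data every arc of $G_S$ can be reversed, so the final classes are the connected components. Testing \eqref{eq:CW} with the indicator vector of the nodes that have a term gives $\rho\ge\tau>0$.

Here is the counterexample mentioned in the introduction. Take the complete graph on $\{1,2,3,4\}$ together with the triangle $\{4,5,6\}$, and let $\b T=\b T_B$, $\alpha=0$ and $p=-1$. Then $G_\map$ is strongly connected and aperiodic. The indicator vector of $\{1,2,3,4\}$ shows that $\rho\ge6$. By \eqref{eq:sat}, a positive eigenvector would satisfy
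\[
\rho x_5=2\mu_{-1}(x_4,x_6)<4x_6,\qquad \rho x_6=2\mu_{-1}(x_4,x_5)<4x_5,
\]
and hence $\rho<4$. So there is none.

The proof in \cite{AHT} uses that $\map(\b x)_i\to\infty$ as $x_j\to\infty$ for each arc $i\to j$, and this can fail for $p<0$ by \eqref{eq:sat}. The difficulty does not arise if $p\ge0$, or if $\alpha>0$ and $M$ is irreducible.

\section{Structure, computation and positivity}\label{sec:theory}

\subsection{The set of all eigenvectors}

In the linear case, the Frobenius--Victory theorem says that the nonnegative eigenvectors for a given eigenvalue form a simplicial cone, with one generator for each of certain distinguished classes. In our setting eigenvectors cannot in general be added, and the relevant graph changes with the support. Nevertheless, each support carries a curved simplicial cone, and these cones meet along faces. This is our main theorem.

\begin{theorem}\label{thm:main}
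Let $\map$ be as in \eqref{eq:map}, with any $p\in\R$. Let $\b u$ be an eigenvector with eigenvalue $\lambda>0$ and support $S$, and let $C_1,\dots,C_m$ be the final classes of $G_S$.
\begin{enumerate}
\item[(i)] An eigenvector supported in $S$ has eigenvalue at most $\lambda$, with equality if and only if its support contains one of $C_1,\dots,C_m$.
\item[(ii)] There is a continuous, injective, homogeneous and order preserving map $\Phi:\R^m_{\geq0}\to\R^n_{\geq0}$ such that $\map(\Phi(\b t))=\lambda\Phi(\b t)$, and $\Phi(\b t)=t_c\b u$ on $C_c$ for each $c$.
\item[(iii)] For each nonempty $I\subseteq\{1,\dots,m\}$, the vectors $\Phi(\b t)$ with $\supp\b t=I$ have a common support $S_I$, and they are the only eigenvectors with that support. For $I=\{1,\dots,m\}$ we have $S_I=S$.
\end{enumerate}
Consequently,
\begin{enumerate}
\item[(iv)] for every eigenvalue $\lambda\geq0$, the partition of $E_\lambda$ by supports is a finite regular cell complex, in which each closed cell, with its faces, is homeomorphic to a simplex. In particular, $E_\lambda$ is homeomorphic to a compact polyhedron.
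\end{enumerate}
\end{theorem}

\begin{proof}
Let $\b x$ be an eigenvector with support $X\subseteq S$ and eigenvalue $\nu$. Then $\nu\le r(S)=\lambda$. If $\nu=\lambda$, Lemma~\ref{lem:touch} shows that $X$ contains some $C_c$. Conversely, if $C_c\subseteq X$, then \eqref{eq:local} and \eqref{eq:CW} give $\nu=r(C_c)=\lambda$. This proves (i).

Next, suppose that $\nu=\lambda$. We record three facts.

(a) \emph{There are $t_c\ge0$ with $\b x=t_c\b u$ on $C_c$.} If $\b x|_{C_c}\ne0$, then by \eqref{eq:local} we may apply Lemma~\ref{lem:touch} to $\b x|_{C_c}$ and $\b u|_{C_c}$. Since $G_{C_c}$ is strongly connected, their ratio is constant.

(b) \emph{The final classes of $G_X$ are exactly the $C_c$ with $t_c>0$.} Each such $C_c$ is a final class of $G_X$, because $G_{C_c}\subseteq G_X\subseteq G_S$. Conversely, let $C$ be a final class of $G_X$. By \eqref{eq:local}, $\map(\b x|_C)\ge\lambda\b x|_C$. Lemma~\ref{lem:touch}, applied to $\b x|_C$ and $\b u$, shows that $C$ contains some $C_c$. Then $t_c>0$, so $C_c$ is a component of $G_X$ and $C=C_c$.

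(c) \emph{If $\b y$ is an eigenvector with support $X$ and $\b x\le\b y$ on the final classes of $G_X$, then $\b x\le\b y$.} Indeed, $\b y$ has eigenvalue $r(X)=\lambda$, and Lemma~\ref{lem:touch} applies. In particular, $\b x$ is determined by its support and its values on the final classes.

We now construct $\Phi$. For $\b t>0$, the set
\[
\{\b x:\ (\min_ct_c)\,\b u\le\b x\le(\max_ct_c)\,\b u,\quad \b x=t_c\b u\text{ on }C_c\text{ for all }c\}
\]
is nonempty, compact and convex. By monotonicity and \eqref{eq:local}, it is mapped into itself by $\map/\lambda$. Brouwer's theorem provides a fixed point $\Phi(\b t)$, which has support $S$. By (c), it is the only eigenvector with this support and these values on the final classes, and $\Phi$ is homogeneous and order preserving.

We extend $\Phi$ to $\b t\ge0$, as in \cite{BNS}, by the monotone limit $\Phi(\b t)=\lim_{\delta\downarrow0}\Phi(\b t+\delta\bone)$. For $\b t>0$ this agrees with the original value, since $\b t\le\b t+\delta\bone\le(1+\delta/\min_ct_c)\b t$. The extension is homogeneous and order preserving, and the two identities in (ii) pass to the limit. The second identity gives injectivity. Given $\b t\geq0$ and $0<\delta<1$, every $\b t'\geq0$ close enough to $\b t$ satisfies $(1-\delta)\b t\le\b t'\le\b t+\delta\bone$. Hence
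\[
(1-\delta)\Phi(\b t)\le\Phi(\b t')\le\Phi(\b t+\delta\bone),
\]
which gives continuity. This proves (ii).

If $\b t$ and $\b t'$ have the same support $I$, each is bounded by a multiple of the other. The same is then true of their images, which therefore have a common support $S_I\subseteq S$. Let $\b x$ be any eigenvector with support $S_I$. Its eigenvalue is $\lambda$, and (a) gives a vector $\b t$, necessarily with support $I$. By (b) and (c), $\b x=\Phi(\b t)$. This proves (iii).

Finally, $\b t\mapsto\Phi(\b t)/\|\Phi(\b t)\|_1$ is continuous and injective on the standard simplex of $\R^m$, so it is a homeomorphism onto its image. By (iii), it maps the interior onto the part of $E_\lambda$ with support $S$, and each open face onto the part with support $S_I$. Since $\b u$ was arbitrary, this gives the cell structure for $\lambda>0$. The condition $\map(\b x)=0$ depends only on $\supp\b x$ and passes to smaller supports, so $E_0$ is a subcomplex of the standard simplex of $\R^n$. A finite regular cell complex is homeomorphic to a finite simplicial complex \cite{Bj}, and (iv) follows.
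\end{proof}

\begin{remark}
The proof uses only continuity, homogeneity, monotonicity and the properties of $G_S$ in section~\ref{sec:model}. These hold, for the same reasons, if each term is a weighted power mean of any number of variables with its own real exponent, a term being active on $S$ when it is positive at $\bone|_S$. So Theorem~\ref{thm:main} holds for all such maps. Through the substitution $\b x=\b y^{d-1}$, it describes the nonnegative $H$-eigenvectors $\b y$ of every nonnegative tensor of order $d$.
\end{remark}

In two important cases the complex is as simple as it is for matrices.

\begin{theorem}\label{thm:simplex}
\begin{enumerate}
\item[(i)] If $p>0$, then for every eigenvalue $\lambda$ the complex $E_\lambda$ is a single closed cell.
\item[(ii)] If the data are undirected, then for every $p\in\R$ the set $E_\rho$ is the convex hull of finitely many eigenvectors with pairwise disjoint supports.
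\end{enumerate}
\end{theorem}

\begin{proof}
Let $p>0$. The set $E_0$ is the face spanned by the nodes that occur in no term, so assume $\lambda>0$. Now $G_S$ is the subgraph of $G_\map$ induced on $S$, and $S$ is closed exactly when no arc enters it. In particular, closed sets are unions of strongly connected components of $G_\map$.

Take $\b x,\b y\in E_\lambda$ with supports $X$ and $Y$. We check Proposition~\ref{prop:supp} for $S=X\cup Y$. This set is closed, and $\b v=\max\{\b x,\b y\}$ satisfies $\map(\b v)\ge\lambda\b v$. Suppose that $\b z\geq 0$ is nonzero, is supported in $S$ and satisfies $\map(\b z)\ge\nu\b z$ with $\nu\ge\lambda$. After restricting $\b z$ to a final class of $G_{\supp\b z}$, we may assume that it is supported in one component $C$ of $G_\map$. Since $C\subseteq X$ or $C\subseteq Y$, we get $\nu=\lambda$, and so $r(S)=\lambda$. If $\b z$ were supported in $S^\circ$, an arc would lead from $C$ to a node of $S\setminus C$, say in $X$. Then $C\subseteq X^\circ$, contradicting $r(X^\circ)<\lambda$. So $r(S^\circ)<\lambda$.

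It follows that some $\b u\in E_\lambda$ has a support containing all the others. Let $\Phi$ be its map, let $\b x\in E_\lambda$, and take $\b t$ from fact (a) above. By (b), the supports of $\b x$ and $\Phi(\b t)$ have the same final classes. Being closed, each support consists exactly of the nodes that have a path to these classes. So the supports coincide, and $\b x=\Phi(\b t)$ by (c). This proves (i).

For undirected data $S^\circ$ is always empty, so $\Phi(\b t)=\sum_ct_c\,\b u|_{C_c}$. Thus (ii) follows from (i) when $p>0$.

For $p\le0$ the map $\map$ is concave and homogeneous. Hence
\begin{equation}\label{eq:K}
K=\{\b x\ge0:\map(\b x)\ge\rho\b x\}
\end{equation}
is closed under addition, and it has an element $\b u$ whose support $S$ contains all the others. As $\map(\b u)\in K$, the set $S$ is closed. By Lemma~\ref{lem:equal}, every element of $K$ with support $S$ is then a maximal eigenvector. This applies to $\b u$, and to $\b x+\b u$ for any $\b x\in K$. By (a), $\b x+\b u$, and hence $\b x$, is a multiple of $\b u$ on each $C_c$. So $K$ is the image of the linear map $\Phi$.
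\end{proof}

\subsection{A damped power method}

A ranking requires one vector, while $E_\rho$ may contain many, none of them positive. We select one by a vanishing discount. Given $0<\eps\le1/2$ and $\b x_0>0$, consider
\begin{equation}\label{eq:iter}
\left\{\begin{array}{l}
\b y_{k+1}=\big(\b x_k+\map(\b x_k)/R\big)^{1/(1+\eps)}\\[2pt]
\b x_{k+1}=\b y_{k+1}/\|\b y_{k+1}\|_\infty .
\end{array}\right.
\end{equation}
For $\b z>0$ with $\|\b z\|_\infty=1$, let $\b z^{[t]}$ be obtained by setting the entries smaller than $t$ to zero. Put
\[
\underline\lambda(\b z)=\max_{0<t\le1}\ \min_{i:\,z_i\ge t}\frac{\map(\b z^{[t]})_i}{z_i},\qquad
\overline\lambda(\b z)=\max_i\frac{\map(\b z)_i}{z_i}.
\]
These numbers take at most $n$ evaluations of $\map$ to compute, and $\underline\lambda(\b z)\le\rho\le\overline\lambda(\b z)$ by \eqref{eq:CW}.

\begin{theorem}\label{thm:alg}
Let $\map$ be as in \eqref{eq:map}, with any $p\in\R$. Let $d_0=\log\max_{i,j}(\b x_0)_i/(\b x_0)_j$, and let $\b z_\eps$ be any iterate $\b x_k$ of \eqref{eq:iter} with $k\ge(2/\eps)\log((1+d_0)/\eps^2)$.
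\begin{enumerate}
\item[(i)] As $\eps\to0$, $\b z_\eps$ converges to a maximal eigenvector $\b u^*$. This vector depends neither on $\b x_0$ nor on the labelling of the nodes.
\item[(ii)] The residual satisfies $\|\map(\b z_\eps)-\overline\lambda(\b z_\eps)\b z_\eps\|_\infty\le10R\eps$.
\item[(iii)] There is a constant $c_p$, depending only on $p$, such that
\[
\overline\lambda(\b z_\eps)-\underline\lambda(\b z_\eps)\le c_p\,R\,\eps\log(1/\eps)\times
\begin{cases}n&\text{if }p\ne0,\\ 2^n&\text{if }p=0.\end{cases}
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\shift(\b x)=\b x+\map(\b x)/R$. Being order preserving and homogeneous, $\shift$ is nonexpansive in Hilbert's metric $d_H(\b x,\b y)=\log\max_{i,j}x_iy_j/(x_jy_i)$, which is complete on the positive unit vectors \cite[Chapter 2]{LN}. So one step of \eqref{eq:iter} is a contraction with ratio $1/(1+\eps)$. Its unique fixed point $\b u=\b u_\eps>0$ satisfies
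\begin{equation}\label{eq:disc}
\shift(\b u)=\beta\,\b u^{1+\eps},\qquad\|\b u\|_\infty=1,
\end{equation}
for some $\beta=\beta_\eps$. A node with $u_i=1$ shows that $\beta\le2$, and \eqref{eq:CW} gives $\beta\ge1+\rho/R$. From $\shift(\b u)\ge\b u$ we get $u_i^\eps\ge1/2$, so $d_H(\b u,\bone)\le(\log2)/\eps$. Writing $\b z=\b z_\eps$, we obtain
\begin{equation}\label{eq:close}
d_H(\b z,\b u)\le(1+\eps)^{-k}\big(d_0+(\log2)/\eps\big)\le e^{-k\eps/2}(1+d_0)/\eps\le\eps .
\end{equation}
In particular, $e^{-\eps}\b u\le\b z\le e^\eps\b u$.

Equation \eqref{eq:disc} defines the bounded function $\eps\mapsto(\b u_\eps,\beta_\eps)$ in the real exponential field, so this function has a limit $(\b u^*,\beta^*)$ at zero. Since $t^{1+\eps}\to t$ uniformly on $[0,1]$, we have $\shift(\b u^*)=\beta^*\b u^*$ with $\beta^*\ge1+\rho/R$. Hence $\b u^*$ is a maximal eigenvector. As \eqref{eq:disc} involves neither $\b x_0$ nor the labelling, (i) follows.

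Next, let $\gamma=1+\overline\lambda(\b z)/R$. By \eqref{eq:close}, each ratio $\shift(\b z)_i/z_i$ is within a factor $e^\eps$ of $\beta u_i^\eps$. Thus $\gamma\le e^\eps\beta<10/3$, and
\begin{equation}\label{eq:ratio}
\gamma\ \ge\ \frac{\shift(\b z)_i}{z_i}\ \ge\ \gamma\,e^{-3\eps}z_i^\eps\ \ge\ \gamma\big(1-\eps(3-\log z_i)\big).
\end{equation}
Multiplying by $z_i$ and using $t(3-\log t)\le3$ on $(0,1]$ gives (ii).

For (iii), let $t_0=1$ and
\[
t_{j+1}=\begin{cases}2^{1/p}\eps\,t_j&\text{if }p<0,\\ (\eps t_j)^2&\text{if }p=0,\\ \min\{\eps,(p\eps)^{1/p}\}\,t_j&\text{if }p>0.\end{cases}
\]
One entry of $\b z$ equals one, so there is a $j\le n-1$ such that no entry lies in $[t_{j+1},t_j)$. Let $\b v=\b z^{[t_j]}$. We claim that, for every pair $\sigma$,
\[
\mu_p(\b v_\sigma)\ge(1-\eps)\mu_p(\b z_\sigma)-\eps t_j.
\]
This is clear if both entries are kept. If both are removed, then $\mu_p(\b z_\sigma)\le t_{j+1}\le\eps t_j$. Otherwise the entries are $a\in[t_j,1]$ and $b<t_{j+1}$. For $p\le0$ we again have $\mu_p(a,b)\le\eps t_j$, by \eqref{eq:sat} or by $\sqrt{ab}\le\sqrt b$. For $p>0$,
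\[
\frac{\mu_p(a,0)}{\mu_p(a,b)}=\big(1+(b/a)^p\big)^{-1/p}\ge1-\frac{(b/a)^p}{p}\ge1-\eps .
\]
This proves the claim. Summing over the terms gives $\shift(\b v)_i\ge(1-\eps)\shift(\b z)_i-\eps z_i$ whenever $z_i\ge t_j$. With $L=-\log t_{n-1}$, inequality \eqref{eq:ratio} now yields
\[
1+\underline\lambda(\b z)/R\ge\gamma-\gamma\eps(4+L)-\eps,
\]
so $\overline\lambda(\b z)-\underline\lambda(\b z)\le R\eps(15+4L)$. Finally, $L=-(n-1)\log t_1$ if $p\ne0$, and $L=(2^n-2)\log(1/\eps)$ if $p=0$.
\end{proof}

The bounds in (ii) and (iii) involve no spectral gap. We do not claim a rate for the convergence of the vector in (i).

\subsection{The exponents that give a positive eigenvector}

We now return to the strongly connected case. Let $g_0=1$ and
\[
g_d(\zeta)=\zeta g_{d-1}(\zeta)-1=\zeta^d\big(1-\zeta^{-1}-\dots-\zeta^{-d}\big).
\]
For $d\geq1$ this polynomial has a unique positive root $\varphi_d$; it is negative on $(0,\varphi_d)$ and positive beyond. We have $1=\varphi_1<\varphi_2<\dots<2$, and $\varphi_2$ is the golden ratio.

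\begin{theorem}\label{thm:range}
Fix $M$, $\b T$ and $\alpha$ such that $G_\map$ is strongly connected, with diameter $D\ge1$. Let $\good$ be the set of $p\in\R$ for which $\map$ has a positive eigenvector.
\begin{enumerate}
\item[(i)] The set $\good$ is a finite union of open intervals and contains $[0,\infty)$.
\item[(ii)] An exponent $p<0$ belongs to $\good$ if $(\rho/\tau)^{|p|}<2/\varphi_D$. For undirected data it is enough that $(\rho/\tau)^{|p|}<2$.
\item[(iii)] For $p\in\good$, the positive eigenvector is unique up to multiples and maximal, and every eigenvector with a zero entry has eigenvalue less than $\rho$. If $G_\map$ is also aperiodic, then for any $\b x_0>0$ the normalized iterates of $\map$ converge to it geometrically, and the smallest and largest of the ratios $\map(\b x_k)_i/(\b x_k)_i$ converge monotonically to $\rho$.
\end{enumerate}
\end{theorem}

Thus the theorem of \cite{AHT} holds exactly for $p\in\good$. Since $\rho\le R$, the conditions in (ii) can be tested with $R$ in place of $\rho$.

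\begin{proof}
We begin with a quantitative form of the path argument of \cite{GG}. Let $p\in\R$, and suppose that $q>0$ satisfies $p\ge-q$ and $(\rho/\tau)^q<2/\varphi_D$. Choose $\beta>\rho$ with $\zeta=2(\tau/\beta)^q>\varphi_D$. Consider any $\b y$ with smallest entry one and $\map(\b y)\le\beta\b y$. For an arc $i\to j$ we have $\beta y_i\ge\tau\mu_{-q}(y_j,1)$, that is,
\[
y_j^{-q}\ge\zeta\,y_i^{-q}-1 .
\]
Hence $y_j^{-q}\ge g_d(\zeta)>0$ if $j$ is at distance $d\le D$ from a node where $\b y$ equals one. These vectors $\b y$ therefore form a compact set, so the infimum in \eqref{eq:CW} is attained: some $\b y>0$ satisfies $\map(\b y)\le\rho\b y$. By Lemma~\ref{lem:touch}, any maximal eigenvector is a multiple of $\b y$, and so $p\in\good$. Taking $q=-p$ proves the first part of (ii). If $p\ge0$, every small $q>0$ satisfies our assumptions, so $[0,\infty)\subseteq\good$.

Next, let the data be undirected, and suppose that $p=-q<0$ is not in $\good$. Take the maximal eigenvector $\b u$ whose support $S$ is largest in the cone \eqref{eq:K}; then $S\ne V$. Some node $a\notin S$ has a term containing a node $s\in S$. Since $S$ is closed, this term is $\{s,b\}$ with $b\notin S$. By symmetry, $\{s,a\}$ is a term of $b$. If $\tau2^{1/q}>\rho$, then \eqref{eq:sat} shows that $\b u+\delta\bone|_{\{a,b\}}\in K$ for small $\delta>0$, contradicting the choice of $S$. Hence $(\rho/\tau)^q\ge2$, which completes (ii).

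To see that $\good$ is open, let $p\in\good$ and let $\b u>0$ be an eigenvector. Lemma~\ref{lem:touch} gives $r(S)<\rho$ for every nonempty proper subset $S$. By \eqref{eq:CW}, there is then a $\b y_S$ with support $S$ such that
\[
\max_{i\in S}\frac{\map(\b y_S)_i}{(\b y_S)_i}<\min_{i\in V}\frac{\map(\b u)_i}{u_i}.
\]
With the vectors fixed, these finitely many inequalities persist for nearby exponents. There they imply $r(S)<\rho$ for all proper $S$, so maximal eigenvectors are positive. The set $\good\cap(-\infty,0)$ is definable in the real exponential field, so it has finitely many components. This proves (i).

The first assertion of (iii) is Theorem~\ref{thm:main} with $S=V$ and $m=1$. The argument for the second is standard. Scale $\map$ so that $\rho=1$, let $\b x_k=\map^k(\b x_0)$, and let $a_k$ and $b_k$ be the smallest and largest of the ratios $(\b x_k)_i/u_i$. Then $a_k$ is nondecreasing and $b_k$ is nonincreasing. At positive vectors the Jacobian of $\map$ has the pattern of $G_\map$. So for some $N$ the Jacobian of $\map^N$ has entries bounded below by a positive constant on the box $a_0\b u\le\b x\le b_0\b u$. Integrating it along the segment from $a_k\b u$ to $\b x_k$ gives $a_{k+N}-a_k\ge c\,(b_k-a_k)$, with $c>0$ independent of $k$. Hence $b_k-a_k\to0$ geometrically. The eigenvalue bounds converge by continuity. They are monotone because $\map$ may be applied to any inequality $a\b x_k\le\map(\b x_k)\le b\b x_k$.
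\end{proof}

\section{Example networks showing sharpness}\label{sec:ex}

In this section we prove converses to Theorems~\ref{thm:main} and \ref{thm:range}. We specify each example through the last expression in \eqref{eq:map}.

\subsection{Every polyhedron occurs}

\begin{theorem}\label{thm:poly}
Let $p\le0$. Every nonempty compact polyhedron is homeomorphic to $E_\rho$ for some map \eqref{eq:map} with exponent $p$. If $p<0$, then $G_\map$ can be taken strongly connected and aperiodic.
\end{theorem}

\begin{proof}
Triangulate the polyhedron and number its nonempty faces $1,\dots,m$. Write $i\sim j$ if neither of the faces $i$ and $j$ contains the other. The barycentric subdivision is realized by those points of the standard simplex of $\R^m$ whose support contains no pair $i\sim j$. Define
\[
\map(\b x)_i=x_i+\sum_{j<i,\ j\sim i}\mu_p(x_i,x_j),\qquad i=1,\dots,m.
\]
The equation at the smallest index in the support of an eigenvector shows that its eigenvalue is one. The remaining equations say precisely that $x_ix_j=0$ whenever $i\sim j$. So $E_\rho$ is the barycentric subdivision.

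For $p=-q<0$, introduce a node $0$ and add $x_0$ to each of the expressions above. Let $\map(\b x)_0=\delta\sum_{i=1}^m\mu_p(x_0,x_i)$, where $0<\delta m2^{1/q}<1$. The graph is now strongly connected and has loops. By \eqref{eq:sat}, an eigenvector with eigenvalue at least one has $x_0=0$, so $E_\rho$ is unchanged.
\end{proof}

For instance, with the harmonic mean the normalized maximal eigenvectors may form a torus, even though all the hypotheses of \cite{AHT} are met. The case $p=0$ shows that the maximal nonnegative $H$-eigenvectors of a reducible cubic tensor can be equally complicated.

\subsection{Every admissible set of exponents occurs}

One might expect positivity to be lost at a single critical exponent. This is not so.

\begin{theorem}\label{thm:sets}
Every finite union of open intervals that contains $[0,\infty)$ is the set $\good$ of some data for which $G_\map$ is strongly connected and aperiodic.
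\end{theorem}

\begin{proof}
Let $Q$ be the set of $q>0$ such that $-q$ lies in the given union. It contains all small $q>0$. Let $q_1,\dots,q_s$ be its boundary points in $(0,\infty)$. Put $m_j=2$ if $q_j$ is an isolated point of the complement of $Q$, and $m_j=1$ otherwise. For $q>0$, the function
\[
h(q)=\prod_{j=1}^s\big(2^{1-q/q_j}-1\big)^{m_j}
\]
is positive exactly on $Q$. It is an integer combination of functions $c^{-q}$ with $c>0$, and its coefficients sum to $h(0)=1$. Allowing repetitions, we can therefore write
\[
h(q)=\sum_{\ell=1}^Na_\ell^{-q}-\sum_{\ell=1}^{N-1}b_\ell^{-q},\qquad a_\ell,b_\ell>0 .
\]
By adding equal terms to both sums, we may assume that $N=2^d$ with $d\ge1$.

Take two complete binary trees of depth $d$, with roots $A$ and $B$. For a node $i$ with children $j$ and $k$, let $\map(\b x)_i=\mu_p(x_j,x_k)$. At the $\ell$th leaf of the first tree, let the value of $\map$ be $a_\ell(x_A+x_B)$. At the $\ell$th leaf of the second tree, let it be $b_\ell x_B$ for $\ell<N$, and $x_A$ for $\ell=N$. Every node has a path to a root, each root has a path to the other, and each root reaches its whole tree. So the graph is strongly connected.

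Let $p=-q<0$. We look for a positive eigenvector with $x_A=1$, $x_B=t>0$ and eigenvalue $\lambda>0$. The equations away from the roots determine all other entries, from the leaves upwards, and these entries are positive. At a node $i$ with children $j$ and $k$ the equation reads $(\lambda x_i)^{-q}=(x_j^{-q}+x_k^{-q})/2$. The equations at the two roots are thus equivalent to
\[
N\lambda^{-q(d+1)}=(1+t)^{-q}\sum_{\ell=1}^Na_\ell^{-q}=t^q+\sum_{\ell=1}^{N-1}b_\ell^{-q}.
\]
As $t$ runs over $(0,\infty)$, the middle expression decreases to zero and the last increases to infinity. So a solution exists if and only if $h(q)>0$. Nonnegative exponents lie in $\good$ by Theorem~\ref{thm:range}. Finally, adding the identity to $\map$ makes the graph aperiodic and preserves the eigenvectors.
\end{proof}

\subsection{The thresholds are attained}

\begin{proposition}
For all $p<0$ and $D\ge1$ there are data, with $G_\map$ strongly connected, aperiodic and of diameter $D$, such that $(\rho/\tau)^{|p|}=2/\varphi_D$ and $p\notin\good$. For all $p<0$ there are undirected data, with $G_\map$ connected and aperiodic, such that $(\rho/\tau)^{|p|}=2$ and $p\notin\good$.
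\end{proposition}

\begin{proof}
Let $q=-p$ and $\kappa=(2/\varphi_D)^{1/q}>1$. On the nodes $0,\dots,D$ define
\[
\map(\b x)_i=\mu_p(x_0,x_{i+1})\quad(0\le i<D),\qquad\map(\b x)_D=\kappa x_D+x_0 .
\]
The graph has the required properties, $\tau=1$ and $\rho\ge\kappa$. Suppose that a maximal eigenvector has $x_0=1$. The first $D$ equations show in turn that its entries are positive and that $x_i^{-q}=g_i(2\rho^{-q})$. The last equation gives $\rho>\kappa$. Then $2\rho^{-q}<\varphi_D$ and $x_D^{-q}<0$, which is impossible. So $x_0=0$. It follows that $x_i=0$ for all $i<D$, and that $\rho=\kappa$.

For the second statement let $\kappa=2^{1/q}$. Take the triangles $\{1,2,3\}$ and $\{3,4,5\}$, giving weight $\kappa$ to the three terms of the first and weight one to those of the second. Then $\tau=1$ and $\rho\ge\kappa$. Suppose that a maximal eigenvector has $x_4>0$ or $x_5>0$. Then $x_3,x_4,x_5>0$, and \eqref{eq:sat} gives $\rho x_4<\kappa x_5$ and $\rho x_5<\kappa x_4$, a contradiction. So $x_4=x_5=0$ and $\rho=r(\{1,2,3\})=\kappa$.
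\end{proof}

\section{Application to the spectral clustering coefficient}\label{sec:app}

The spectral clustering coefficient of \cite{AHT} is the case $\alpha=0$, with $\b T$ a triangle tensor of a simple undirected graph. For any such graph with at least one triangle, and any real $p$, Theorem~\ref{thm:simplex} describes all maximal solutions and Theorem~\ref{thm:alg} selects one of them.

We say that the graph is \emph{connected through triangles} if the edges that lie in triangles form a connected spanning subgraph. Then $G_\map$ is strongly connected, and it is aperiodic because it has cycles of lengths two and three. For the binary tensor we can give the exact range of exponents in which this hypothesis suffices.

\begin{corollary}
Let $n\ge6$, $\alpha=0$ and $\b T=\b T_B$. A positive eigenvector exists, and the conclusions of Theorem~\ref{thm:range}(iii) hold, for every graph on $n$ nodes that is connected through triangles, if and only if
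\[
p>-\frac{1}{\log_2\binom{n-3}{2}} .
\]
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:range} we may take $p=-q<0$. Here $\tau=2$. Suppose that some such graph has no positive eigenvector. The proof of Theorem~\ref{thm:range}(ii) gives $\rho\ge2^{1+1/q}$, together with a maximal eigenvector whose support $S$ omits two nodes of a triangle. Taking $\b y=\bone|_S$ in \eqref{eq:CW}, we find
\[
\rho=r(S)\le(|S|-1)(|S|-2)\le(n-3)(n-4).
\]
Hence $2^{1/q}\le\binom{n-3}2$.

Conversely, suppose that this inequality holds. Attach a triangle, with two new nodes, to one node of the complete graph on $n-2$ nodes. Then $\rho\ge(n-3)(n-4)\ge2^{1+1/q}$. As in subsection~\ref{ssec:counter}, a positive eigenvector would force $\rho<2^{1+1/q}$.
\end{proof}

The threshold is about $-0.63$ for $n=6$ and about $-0.053$ for $n=1000$. A given network may allow more. If it is connected through triangles and no node lies in more than $\Delta\ge2$ triangles, then $R/\tau\le\Delta$, and Theorem~\ref{thm:range} gives positivity for all $p>-1/\log_2\Delta$.

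\section{Conclusion}\label{sec:conc}

We have described the nonnegative eigenvectors of the second order centrality map for every real exponent and without connectivity assumptions. For each eigenvalue they form, after normalization, a complex of simplices. This complex is a single simplex when $p>0$, and it can have the topology of any compact polyhedron when $p\le0$. A damped power method selects a maximal eigenvector in all cases. Strong connectivity guarantees positivity for $p\ge0$ and in an explicit range of negative exponents, and the bounds defining that range are sharp.

Two questions remain open. The examples in Theorem~\ref{thm:sets} are directed, and we do not know which sets $\good$ arise from triangle tensors of simple graphs. It would also be useful to have a direct characterization of the vector $\b u^*$ when $E_\rho$ contains more than one point.

\end{document}
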